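# A Short Proof of Global Convergence for Dice and Slice Simulation Optimization

Claude

*Autonomous unpublished manuscript*

Dice and Slice Simulation Optimization (DASSO) searches a large discrete space by alternating between two Gaussian models. Avci, Nelson, Song and Wächter (2026) showed that it converges to a global optimum with probability one. Their proof analyzes the dice stage through block matrices with diverging entries, and relies on an earlier convergence theorem for the slice stage. We prove the same theorem without either ingredient. When written with covariance matrices, the sampling criterion is continuous even at zero noise, so it can be evaluated directly at the limit of the data. One elementary lemma, applied to the slice and then to the dice, finishes the proof. The only probabilistic limit theorem used is the strong law of large numbers. The argument also shows that the rescaling of the prior assumed in the theorem is unnecessary if the dice stage uses the exact posterior covariance.

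*Keywords:* simulation optimization; global convergence; complete expected improvement; Gaussian Markov random fields

## 1. Introduction

In discrete simulation optimization, one minimizes an expected value over a finite set using only noisy evaluations. An algorithm that reports its best sample mean converges if it simulates every solution infinitely often. This property is easy to check when exploration is forced, but it requires an argument when the algorithm greedily maximizes a sampling criterion.

The DASSO algorithm of Avci et al. (2026) makes two greedy choices per iteration, both by complete expected improvement (CEI). A *dice* stage selects a subset of solutions, called a slice. A *slice* stage then uses a different model to select a solution in that subset. The solution that wins the dice stage need not be simulated, so a convergence proof must connect the two models.

We make this connection at the limit of the data, where the solutions simulated infinitely often are exactly those observed without noise. Such a solution has zero CEI. If it nevertheless maximizes CEI, no competitor can have any uncertainty left. The slice winner is simulated, so this reasoning covers the whole slice. The slice contains the dice winner, so the same reasoning then covers the whole space.

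Our contribution is a self-contained proof along these lines of Theorem EC.1 of Avci et al. (2026). It allows any decomposition, any rule for choosing the last group, any tie-breaking, non-normal outputs and multiple optima. It also accounts for the re-estimation of prior means and noise variances during the run.

Section 2 discusses earlier proofs, and Section 3 specifies the algorithm. The theorem and its proof are in Section 4, and Section 5 concludes. The e-companion matches our formulas to the original ones and explains a convention on sample variances.

## 2. Literature Review

The closest work is Section EC.3 of Avci et al. (2026), the only earlier proof of this theorem that we know. We keep its plan: fix a sample path, and compare the CEIs of solutions simulated infinitely often with those of the rest. For the dice stage, that proof partitions the solutions into three classes and takes limits of block inverses and Schur complements (its Lemma EC.3). It then separately finds the limiting posterior mean at the moving sample-best solution. For the slice stage, it invokes the theorem of Salemi et al. (2019) that the Gaussian Markov Improvement Algorithm simulates every solution infinitely often. We use none of these results.

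Examining a sampling rule at a limiting posterior is an established idea; see Frazier et al. (2009), Frazier and Powell (2011), Toscano-Palmerin and Frazier (2018), and Bect et al. (2019). We borrow that idea. Those theorems concern an objective drawn from the prior of a single Bayesian model. Here the objective is fixed, the model changes between stages, and the limit comes from the strong law.

The covariance formulas below are those of stochastic kriging (Ankenman et al. 2010), in the componentwise form used for additive models (Kandasamy et al. 2015). The interpolation property of kriging that underlies Lemma 1 is classical, and we prove what we need of it.

## 3. Discrete Simulation Optimization with DASSO

Let $\mathcal X$ be a finite product set in $\mathbb Z^d$ with at least two elements. Each $x\in\mathcal X$ has independent and identically distributed outputs $Y_1(x),Y_2(x),\ldots$ with mean $y(x)$, and the goal is to minimize $y$. To *simulate* $x$ is to read a finite, positive number of further outputs.

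Let $\mathcal D$ be the set of solutions simulated so far. For $x\in\mathcal D$, let $\bar Y(x)$ and $S^2(x)$ be the sample mean and variance of its $r(x)\ge2$ outputs, and put $\tau(x)=S^2(x)/r(x)$.

The original posterior formulas invert the diagonal matrix of the $\tau(x)$, so they presuppose $\tau(x)>0$ throughout the run. We do the same. This holds almost surely for continuous outputs. For other outputs, a zero sample variance may be replaced by any fixed positive number without affecting our proof. Section EC.2 shows that some such convention is necessary.

### 3.1. Inference for the Two Stages

The coordinates are partitioned into groups. Each group $\rho$ has a variance $\sigma_\rho^2>0$ and a positive-definite precision matrix $Q^{(\rho)}$, indexed by the possible values of its coordinates. Let $T^{(\rho)}$ be the 0–1 matrix whose row $x$ marks the group-$\rho$ component of $x$. In each iteration $t$, one group $g$ is designated the *last group*.

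Each stage models the objective on a set $\mathcal S\subseteq\mathcal X$ as a constant plus independent, centered Gaussian fields. Write $C^{(j)}$ for their covariance matrices and $C=\sum_jC^{(j)}$.

- **Dice stage.** Here $\mathcal S=\mathcal X$ and $C^{(g)}=\sigma_g^2I$. For $\rho\ne g$, the precision matrix is multiplied by a factor $\alpha_t>0$. Thus $C^{(\rho)}=\lambda\,T^{(\rho)}[Q^{(\rho)}]^{-1}[T^{(\rho)}]^\top$, where $\lambda=1/\alpha_t$.
- **Slice stage.** Here $\mathcal S$ is a slice $\mathcal X_z$, the set of solutions whose coordinates outside group $g$ equal $z$. There is a single field, with $C=[Q^{(g)}]^{-1}$.

In both stages $C$ is positive definite, even if $\lambda=0$. Let $\mathcal H=\mathcal S\cap\mathcal D$, which is nonempty whenever it is used, and let subscripts select rows and columns. Both stages compute

$$
K=C_{\mathcal{HH}}+\operatorname{diag}(\tau_{\mathcal H}),\qquad
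\beta=\frac{\mathbf 1^\top K^{-1}\bar Y_{\mathcal H}}{\mathbf 1^\top K^{-1}\mathbf 1},\tag{1}
$$

$$
m=\beta\mathbf 1+C_{\mathcal{SH}}K^{-1}(\bar Y_{\mathcal H}-\beta\mathbf 1),\qquad
V=\sum_j\Big(C^{(j)}-C^{(j)}_{\mathcal{SH}}K^{-1}C^{(j)}_{\mathcal{HS}}\Big).\tag{2}
$$

Here $\beta$ is the estimated constant and $m$ is the posterior mean. The matrix $V$ is the sum of the fields' posterior covariance matrices, so it is positive semidefinite. Avci et al. (2026) express the same quantities through precision matrices; see Section EC.1.

With $v(a,x)=V_{aa}+V_{xx}-2V_{ax}$ and $N$ standard normal, the CEI of $x$ relative to $a$ is

$$
\operatorname{CEI}(a,x)=\mathrm E\Big[\max\Big\{m(a)-m(x)+\sqrt{v(a,x)}\,N,\ 0\Big\}\Big].\tag{3}
$$

### 3.2. The Algorithm

DASSO first simulates a nonempty initial design and estimates the $Q^{(\rho)}$ and $\sigma_\rho^2$, which then stay fixed. Without a stopping condition, it repeats the following steps for $t=1,2,\ldots$, breaking ties arbitrarily.

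1. Choose the last group $g$ by any rule.
2. **Dice.** Let $\tilde x$ minimize $\bar Y$ over $\mathcal D$. Let $\acute x$ maximize the dice-stage $\operatorname{CEI}(\tilde x,\cdot)$ over $\mathcal X\setminus\{\tilde x\}$, and let $\mathcal X_z$ be the slice containing $\acute x$. Simulate $\tilde x$. If $\mathcal X_z\cap\mathcal D=\emptyset$, also simulate some solutions in $\mathcal X_z$.
3. **Slice.** Make one or more of the following passes. Let $a$ minimize $\bar Y$ over $\mathcal X_z\cap\mathcal D$, and let $b$ maximize the slice-stage $\operatorname{CEI}(a,\cdot)$ over $\mathcal X_z$. Simulate $a$ and $b$.

## 4. Global Convergence of DASSO

Our hypotheses are Assumptions EC.1 and EC.2 of Avci et al. (2026).

**Assumption 1.** *The output at each solution has a finite mean and a finite, positive variance.*

**Assumption 2.** *Every slice stage ends after finitely many passes, and $\alpha_t\to\infty$.*

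Write $\tilde x_t$ and $m_t$ for the sample-best solution and the posterior mean in the dice stage of iteration $t$.

**Theorem 1** (Avci et al. 2026, Theorem EC.1). *Under Assumptions 1 and 2, the following hold with probability one:*

*(a) every solution is simulated infinitely often;*

*(b) $\tilde x_t$ minimizes $y$ for all sufficiently large $t$;*

*(c) $m_t(x)\to y(x)$ for every $x$, and hence $m_t(\tilde x_t)\to\min_x y(x)$.*

### 4.1. Proof

Call $(\bar Y,\tau,\lambda)$ the *state*. For fixed $\mathcal D$, $g$ and $\mathcal S$, formulas (1)–(3) are defined and continuous at every state with $\tau\ge0$ and $\lambda\ge0$. Indeed, $K\succeq C_{\mathcal{HH}}$ is positive definite at all such states, and $\mathrm E[\max\{\mu+sN,0\}]$ is Lipschitz in $(\mu,s)$.

At a given state, call $x$ *known* if $x\in\mathcal D$ and $\tau(x)=0$. We use one lemma, which is proved after the theorem.

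**Lemma 1.** *Consider (1)–(3) with a single field, $C$ positive definite and $\tau\ge0$. Suppose that $a,b\in\mathcal S$ are known, that $\bar Y(a)\le\bar Y(b)$, and that $\operatorname{CEI}(a,x)\le\operatorname{CEI}(a,b)$ for all $x\in\mathcal S\setminus\{a\}$. Then every solution in $\mathcal S$ is known.*

*Proof of Theorem 1.* By the strong law, almost surely, the sample mean and variance of $Y_1(x),\ldots,Y_r(x)$ converge to their true values as $r\to\infty$, for every $x$. Fix such a sample path, and discard the finitely many iterations before $\mathcal D$ stops growing.

If $x$ is simulated infinitely often, then $(\bar Y(x),\tau(x))\to(y(x),0)$. For any other $x\in\mathcal D$, this pair is eventually constant, with $\tau(x)>0$. So the state converges to a limit $s^*$ with $\lambda=0$, and

$$
x\text{ is known at }s^*\iff x\text{ is simulated infinitely often}.\tag{4}
$$

For each iteration, record $(g,\tilde x,\acute x,a,b)$, taking $a$ and $b$ from the first slice pass. There are infinitely many iterations and finitely many possible records, so some record occurs infinitely often. Fix it, along with the slice $\mathcal X_z$ that it determines. Each occurrence simulates $\tilde x$, $a$ and $b$, so these three solutions are known at $s^*$.

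The choices of $\tilde x,\acute x,a,b$ are defined by weak inequalities between continuous functions of the state. Each inequality holds along a sequence of states tending to $s^*$, and therefore holds at $s^*$. Moreover, both stages have a single nonzero field at $s^*$, because $\lambda=0$.

Apply Lemma 1 at $s^*$ to the slice model and the pair $(a,b)$. It shows that all of $\mathcal X_z$ is known, including $\acute x$. We may therefore apply it to the dice model and the pair $(\tilde x,\acute x)$, and all of $\mathcal X$ is known. By (4), this proves (a).

All sample means now converge to the true means, which gives (b) because $\mathcal X$ is finite. Finally, the dice model at $s^*$ has $\mathcal H=\mathcal X$ and $K=C$, so (2) gives $m=y$ there. Continuity yields (c). □

*Proof of Lemma 1.* Let $Z\sim\mathrm N(0,C)$ and $\epsilon\sim\mathrm N(0,\operatorname{diag}(\tau_{\mathcal H}))$ be independent. For $x\in\mathcal S$, define the weights and prediction error

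$$
w_x=K^{-1}C_{\mathcal Hx},\qquad R(x)=Z(x)-w_x^\top(Z_{\mathcal H}+\epsilon).
$$

Then $m(x)=\beta+w_x^\top(\bar Y_{\mathcal H}-\beta\mathbf 1)$. Since $Z_{\mathcal H}+\epsilon$ has covariance matrix $K$, the vector $R$ has covariance matrix $C-C_{\mathcal{SH}}K^{-1}C_{\mathcal{HS}}=V$.

If $x$ is known, then $C_{\mathcal Hx}$ is column $x$ of $K$, so $w_x$ is the unit vector at $x$. Hence $m(x)=\bar Y(x)$ and $R(x)=0$. Applying this to $a$ and $b$ gives

$$
\operatorname{CEI}(a,b)=\max\{\bar Y(a)-\bar Y(b),0\}=0.
$$

Now take any $x\ne a$ in $\mathcal S$. By hypothesis, $\operatorname{CEI}(a,x)=0$. A normal variable with positive variance is positive with positive probability, so (3) forces $v(a,x)=0$. As $R(a)=0$, this says that

$$
0=\operatorname{Var}[R(x)]=\operatorname{Var}\big[Z(x)-w_x^\top Z_{\mathcal H}\big]+\operatorname{Var}\big[w_x^\top\epsilon\big].
$$

Because $C$ is positive definite, the first term vanishes only if $x\in\mathcal H$ and $w_x$ is the unit vector at $x$. The second term then equals $\tau(x)$, so $x$ is known. □

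### 4.2. The Exact Posterior in the Dice Stage

The matrix $V$ in (2) is the one prescribed by Corollary 1 of Avci et al. (2026). It is generally not the posterior covariance of the sum of the fields, because conditioning makes them dependent. For example, observe the sum of two independent standard normal variables with independent standard normal noise. Their posterior variances add to $4/3$, while their sum has posterior variance $2/3$. This distinction is familiar in additive Bayesian optimization (Rolland et al. 2018, Wycoff 2025).

Theorem 1 treats the prescribed formula. The same proof covers the exact posterior under a weaker assumption.

**Corollary 1.** *Suppose that the dice stage uses $V=C-C_{\mathcal{SH}}K^{-1}C_{\mathcal{HS}}$. Then Theorem 1 holds with $\alpha_t\to\infty$ weakened to the condition that $1/\alpha_t$ has a finite limit. In particular, it holds for $\alpha_t\equiv1$.*

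*Proof.* The state still converges. Its limiting value $\lambda=0$ served only to leave a single field in the dice model. The modified formulas are already those of a single field with positive-definite covariance matrix $C$, for every $\lambda\ge0$. □

## 5. Conclusion

The convergence of DASSO follows from examining one recurring iteration at the limit of the data. Continuity replaces the asymptotic matrix analysis, and one lemma handles both stages. Like the original theorem, the result gives no rate and concerns exact maximization of CEI. It does not address the heuristic dice stage that Avci et al. (2026) use for their largest problem.

# Electronic Companion

## EC.1. Agreement with the Precision Formulas

We check that (2) describes the algorithm of Avci et al. (2026). Each field has the form $TU$ with $U\sim\mathrm N(0,P^{-1})$, so $C^{(j)}=TP^{-1}T^\top$. Let $L$ consist of the rows of $T$ indexed by $\mathcal H$.

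Under the model, the centered data $u=\bar Y_{\mathcal H}-\beta\mathbf 1$ equal $LU$ plus an independent, centered normal vector with precision matrix $E=(K-C^{(j)}_{\mathcal{HH}})^{-1}$. This inverse exists because $\tau>0$ during the run. The posterior density of $U$ is proportional to

$$
\exp\Big\{-\tfrac12U^\top PU-\tfrac12(u-LU)^\top E(u-LU)\Big\}.
$$

Its precision matrix is therefore $\bar P=P+L^\top EL$, and its mean is $\bar P^{-1}L^\top Eu$. The choices

$$
(P,T)=(\alpha_tQ^{(\rho)},T^{(\rho)}),\qquad(\sigma_g^{-2}I,\ I),\qquad(Q^{(g)},I)
$$

give, respectively, Theorem 1, Theorem 2 and the slice posterior (1) of Avci et al. (2026).

On the other hand, $u$ has covariance matrix $K$ and $\operatorname{Cov}(TU,u)=C^{(j)}_{\mathcal{SH}}$. The usual formula for conditioning jointly normal vectors thus gives $TU$ the posterior mean $C^{(j)}_{\mathcal{SH}}K^{-1}u$ and covariance $C^{(j)}-C^{(j)}_{\mathcal{SH}}K^{-1}C^{(j)}_{\mathcal{HS}}$. Summing over the fields and adding $\beta\mathbf 1$ to the mean, as in their Corollary 1, gives (2). The estimator $\beta$ in (1) is the one in their Section EC.5.5.

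## EC.2. A Simple Example with a Zero Sample Variance

Formulas (1)–(3) would allow the algorithm to run with $\tau(x)=0$, but it could then fail to converge.

Take $\mathcal X=\{1,2,3\}$ with one group and $Q^{(1)}=I$, so that the only slice is $\mathcal X$. Let the outputs at 1 and 2 be uniform on $[0,1]$. Let the output at 3 be $2$ or $-4$ with equal probability, making 3 the unique optimum. Put all three solutions in the initial design. With positive probability, every initial output at 3 equals $2$, so $\bar Y(3)=2$ and $\tau(3)=0$.

On this event, until 3 is simulated again, the sample-best solution $a$ is 1 or 2. Let $a'$ be the other of these two. In the slice model, $K$ and $V$ are diagonal, and (1)–(2) give

$$
m(a')<2=m(3),\qquad v(a,a')\ge v(a,3)=V_{aa}>0.
$$

Hence $\operatorname{CEI}(a,a')>\operatorname{CEI}(a,3)$. Solution 3 is neither sample-best nor the slice winner, so by induction it is never simulated again. The positivity of $\tau$ that is implicit in the original formulation therefore cannot be dropped.
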